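# How Many Bayes Rules Does Local Search Need in $M$-ary Hypothesis Testing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The design of a decision rule for $M$ simple hypotheses by local search over $r$ Bayes-type rules and their randomization coefficients is considered. The criterion depends on $k$ linear combinations of the error probabilities, and no nontrivial linear combination of the densities vanishes with positive probability. It is proved that the search has no spurious local optima, for all such models and all convex criteria, if and only if $r\ge k/(M-1)$. Hence, exactly $M$ rules are needed for criteria involving all the error probabilities, whereas two suffice for the minimax and restricted Bayesian criteria. At or above this threshold, a small step toward any other decision rule can be reproduced by slightly retuning the rules already in use, and local search converges geometrically at a rate independent of the criterion. Below it, an explicit least-squares criterion traps the search. For $M\ge4$, a search over two rules can be trapped in every model, including the Gaussian one.

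## I. Problem Statement

An observation in $\Gamma\subset\mathbb R^N$ has density $f_j$ with respect to a measure $\mu$ under hypothesis $\mathcal H_j$, where $j=0,\dots,M-1$ and $M\ge2$. A decision rule $\delta$ selects $\mathcal H_i$ with probability $\delta_i(y)$ when $y$ is observed. Its error probabilities
$$p_{ij}=\int_\Gamma\delta_if_j\,d\mu,\qquad i\ne j,$$
form a vector $p(\delta)$ of length $D:=M(M-1)$. The set of all such vectors is denoted by $\mathsf P$. Given a $k\times D$ matrix $C$ with $1\le k\le D$, we consider
$$
\begin{aligned}
\underset{\delta}{\text{minimize}}\quad&g_0(Cp(\delta))\\
\text{subject to}\quad&g_i(Cp(\delta))\le0,\quad h_j(Cp(\delta))=0\quad\text{for all }i,j\ge1.
\end{aligned}\tag{1}
$$
The problem is called *convex* if $g_0:\mathbb R^k\to\mathbb R$ is convex and the constraints define a closed convex set. The Bayesian criterion is convex with $k=1$. The minimax and restricted Bayesian criteria are convex with $k=M$, since they involve only the conditional risks.

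Dulek, Ozturk, and Gezici [1] study the general case $C=I$. They express an optimal rule as a randomization among deterministic rules of Bayes form with real weights, and conclude that the design reduces to a search over two weight vectors. Related representations of multiclass classifiers appear in [2], [3]. However, a search over a fixed number of rules is nonconvex even when (1) is convex. We ask whether it can get stuck, and how many rules it must carry so that it cannot.

The Frank–Wolfe-type algorithms in [3] avoid this issue by adding a rule at every iteration. With $k+2$ rules, Carathéodory's theorem frees one rule at no cost, in the spirit of [4], although the move that frees it need not be small. The closest results that we know concern other parametrizations. For low-rank factorizations of semidefinite programs, spurious optima are excluded in [5] by a count involving face dimensions, and the resulting bound for Max-Cut is shown to be tight in [6]. Particle thresholds for kernel moment matching are studied in [7]. In [8], preservation of local optima is shown to be equivalent to openness of the parametrization.

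In this letter, we determine the exact number of rules for (1). The idea of counting directions of descent is borrowed from [5]. Here the set of rules need not be a manifold and the densities need not be smooth, so the count is carried out with a tool from the theory of viscosity solutions.

## II. Preliminaries

Let $f:=(f_0,\dots,f_{M-1})^T$. The terms *probability* and *almost everywhere* (a.e.) refer to the average of the $M$ distributions. The following is assumed throughout.

***Assumption:*** *For every nonzero $w\in\mathbb R^M$, the set $\{y:w^Tf(y)=0\}$ has zero probability.*

This holds for linearly independent real-analytic densities on $\mathbb R^N$, such as Gaussian densities with distinct means.

### A. Bayes rules and tie breaking

For $v\in\mathbb R^D$, let $V_i:=\sum_{j\ne i}v_{ij}f_j$. As in [1],
$$v^Tp(\delta)=\int_\Gamma\sum_i\delta_iV_i\,d\mu,\tag{2}$$
which is minimized exactly by the rules that select, a.e., only indices with the smallest $V_i(y)$. The $V_i$ may be arbitrary linear combinations of all $M$ densities, since subtracting a common combination restores the stated form.

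Ties cannot be assumed away. For $M\ge3$, setting $v_{02}=v_{12}=-1$ and all other weights to zero gives $V_0=V_1=\min_iV_i$ everywhere. Thus, the condition in Case 1 of the theorem in [1] fails for a nonzero $v$ in every model. We break ties by further rules of the same form.

A *Bayes rule* is specified by a finite list $v^1,v^2,\dots$ for which the $M$ vectors $(V_i^1(y),V_i^2(y),\dots)$ are distinct a.e. It selects the index whose vector is lexicographically smallest. A single $v$ is such a list if all the differences $V_i-V_j$, $i\neq j$, are nontrivial combinations of the densities. These *tie-free* vectors are dense in $\mathbb R^D$.

The distance $d(\delta,\delta')$ between two deterministic rules is the probability that they disagree. Rules at distance zero are identified.

### B. Extreme points of the achievable set

Let $\mathsf E$ denote the set of error probability vectors of Bayes rules. The first property is known for partitions with prescribed cell masses [9], [10]. A proof for our setting is included.

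***Property 1:*** *The Bayes rules form a compact space, which $p(\cdot)$ maps homeomorphically onto $\mathsf E$. Moreover, $\mathsf P=\operatorname{conv}\mathsf E$, and $\mathsf E$ is the set of extreme points of $\mathsf P$.*

**Proof:** Take a sequence of tie-free vectors $v_{(n)}$. Pass to a subsequence along which $v_{(n)}/\|v_{(n)}\|$ tends to some $v^1$. Project the sequence onto the orthogonal complement of $v^1$ and repeat, stopping when the projected vectors vanish along a subsequence. This produces a finite list $v^1,v^2,\dots$.

For any fixed $\xi$, the sign of $v_{(n)}^T\xi$ is eventually that of the first nonzero number $(v^l)^T\xi$, and it is zero if there is no such number. Since $V_i(y)-V_j(y)$ is linear in $v$, the list specifies a Bayes rule, to which the rules of the subsequence converge a.e. Conversely, every Bayes rule is the a.e. limit, as $\kappa\downarrow0$, of the rules specified by $\sum_l\kappa^lv^l$. This vector is tie-free for all but finitely many $\kappa$. These two facts give compactness.

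By (2), a Bayes rule is the only rule that survives the successive minimization of $(v^1)^Tp,(v^2)^Tp,\dots$. Hence, its error vector is an extreme point of $\mathsf P$ and is achieved by no other rule. The continuous map $p(\cdot)$ is therefore a homeomorphism onto $\mathsf E$.

Finally, $v^Tp$ has the same infimum over $\mathsf P$ and over $\mathsf E$ for tie-free $v$, and thus for all $v$. Since $\operatorname{conv}\mathsf E$ is a compact convex subset of $\mathsf P$, the two sets coincide. ∎

From now on, Bayes rules are identified with points of $\mathsf E$. The next property uses a perturbation familiar from proofs of Lyapunov's theorem [11].

***Property 2:*** *If $\mathsf S$ is an affine subspace of $\mathbb R^D$ of codimension at most $M-1$, then every extreme point of $\mathsf P\cap\mathsf S$ belongs to $\mathsf E$.*

**Proof:** A point $p\in\mathsf P\setminus\mathsf E$ is achieved by the average $\delta$ of two different rules. Hence, there are $i\ne j$, $c>0$, and a set $A$ of positive probability on which $\delta_i,\delta_j\ge c$.

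For any measurable $\phi$ with $|\phi|\le c$, we may add $\phi$ to $\delta_i$ and subtract it from $\delta_j$ on $A$. This changes the probabilities of selecting $\mathcal H_i$ by the vector $\int_A\phi f\,d\mu$. These vectors form a symmetric convex subset of $\mathbb R^M$. It is not orthogonal to any $w\ne0$, as the choice $\phi=c\operatorname{sgn}(w^Tf)$ and the assumption show. Therefore, it contains a neighborhood of the origin.

It follows that $\mathsf P$ contains an $M$-dimensional ball centered at $p$. If $p\in\mathsf S$, this ball meets $\mathsf S$ in at least a segment centered at $p$. ∎

The last property is a uniform version of a standard fact in Choquet theory [12].

***Property 3:*** *For every $\alpha>0$, there is a finite $L$ such that each $x\in\mathsf E$ admits an affine function $m$ with $m(x)<\alpha$ and $d(z,x)\le m(z)\le L$ for all $z\in\mathsf E$.*

**Proof:** The set $\operatorname{conv}\{(z,d(z,x)):z\in\mathsf E\}$ is compact. Since $x$ is extreme, its only point with first component $x$ is $(x,0)$. Strictly separating $(x,\alpha/2)$ from this set yields an affine function $m_0$ with $m_0(x)=\alpha/2$ and $m_0\ge d(\cdot,x)$ on $\mathsf E$. Then $m_0+\alpha/4$ serves for all points in a neighborhood of $x$. Finitely many such neighborhoods cover $\mathsf E$, which gives a common $L$. ∎

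### C. Local search

Let $\mathsf M_r$ be the set of randomizations among at most $r$ Bayes rules. An element $\sigma$ employs $x_s\in\mathsf E$ with probability $\lambda_s\ge0$, $s=1,\dots,r$, and achieves $p(\sigma)=\sum_s\lambda_sx_s$.

The distance $W(\sigma,\sigma')$ is the smallest probability of disagreement over all couplings of the two random choices of rule. This is the Wasserstein distance induced by $d$, and it satisfies
$$W(\sigma,\sigma')\le\sum_s\lambda_s\,d(x_s,x_s')+\tfrac12\|\lambda-\lambda'\|_1.\tag{3}$$
In particular, $\mathsf M_r$ is compact. If $\sigma$ employs $r$ distinct rules with positive probabilities, then every sufficiently close element of $\mathsf M_r$ has exactly one rule near each of them, with nearly the same probability.

We measure closeness by decisions because the weight vectors have trivial plateaus for every $r$: an open set of vectors $v$ specifies the same constant rule.

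A feasible $\sigma\in\mathsf M_r$ is a *local solution* of (1) if no feasible element of $\mathsf M_r$ in some neighborhood of $\sigma$ has a smaller objective value. It is *spurious* if it does not solve (1).

## III. Characterization of the Required Number of Rules

The following lemma states that each rule that can be improved to first order within $\mathsf P$ contributes $M-1$ directions to a second-order test.

***Lemma:*** *Let $\varphi$ be a twice continuously differentiable function on $(\mathbb R^D)^r$ whose restriction to $\mathsf E^r$ has a local minimum at $(x_1,\dots,x_r)$. Suppose that there is a $q\in\mathsf P$ with $(\nabla_{x_s}\varphi)^T(q-x_s)<0$ at this point for every $s$. Then the Hessian of $\varphi$ at this point has at least $r(M-1)$ nonnegative eigenvalues.*

**Proof:** See the Appendix.

***Theorem:*** *Let $1\le k\le M(M-1)$ and $r\ge1$.*

*Case 1: Suppose that $r(M-1)\ge k$. For every $\epsilon>0$, there is a $\tau_0\in(0,1)$, depending only on the densities, $r$, and $\epsilon$, with the following property. For every $k\times D$ matrix $C$, every $\sigma^0\in\mathsf M_r$, every $q\in\mathsf P$, and every $\tau\in[0,\tau_0]$, there is a $\sigma\in\mathsf M_r$ such that*
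$$W(\sigma,\sigma^0)\le\epsilon\quad\text{and}\quad Cp(\sigma)=(1-\tau)\,Cp(\sigma^0)+\tau\,Cq.\tag{4}$$

*Case 2: Suppose that $r(M-1)<k$. Then there are densities satisfying the assumption, and an unconstrained problem (1) with a convex quadratic objective, for which $\mathsf M_r$ contains both a solution and a spurious local solution.*

**Proof:** Case 2 is established by the example in Section IV-A. We prove Case 1.

Choose $\alpha\in(0,1]$ with $2\alpha+\sqrt{r\alpha}\le\epsilon$, and take $L$ from Property 3. Set
$$\eta:=\frac1{16(L+2)},\qquad\tau_0:=\eta\alpha.$$
Let $\sigma^0$ have rules $x_s^0$ and coefficients $\lambda_s^0$, and let $m_s$ be the affine function that Property 3 assigns to $x_s^0$. Write $p^0:=p(\sigma^0)$ and $u:=q-p^0$. If $Cu=0$, we can take $\sigma=\sigma^0$, so suppose that $Cu\ne0$.

For a probability vector $\lambda$ and $x\in\mathsf E^r$, define
$$\bar x:=\sum_s\lambda_sx_s,\qquad R:=\sum_s\lambda_sm_s(x_s)+\|\lambda-\lambda^0\|^2\ge0.$$
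Fix $\rho\ge32M$ and minimize
$$F:=-t+\rho\|C(\bar x-p^0-tu)\|^2+\eta R-\frac1\rho\sum_s\lambda_s\|x_s\|^2\tag{5}$$
over all such $\lambda$, $x$ and all real $t\le\tau$. Points of $\mathsf P$ have nonnegative entries and squared norm at most $M$. Hence, $F\ge-t-M/\rho$, and a minimizer exists. We claim that it satisfies $t=\tau$. Suppose instead that $t<\tau$.

*Step 1: Variation of $t$.* Let $\ell:=2\rho\,C^TC(\bar x-p^0-tu)$. The condition $\partial F/\partial t=0$ reads $\ell^Tu=-1$. Therefore,
$$\ell^T(\bar x-q)=\ell^T(\bar x-p^0-tu)+(1-t)\ge\tfrac12.\tag{6}$$

*Step 2: Variation of the coefficients.* We have
$$\Big|\frac{\partial F}{\partial\lambda_s}-\ell^Tx_s\Big|\le\eta(L+2)+\frac M\rho\le\frac18.$$
If $\lambda_{s'}>0$, moving probability from $s'$ to $s$ cannot decrease $F$. Thus, $\ell^Tx_s\ge\ell^Tx_{s'}-1/4$. Averaging over $s'$ with weights $\lambda_{s'}$ and using (6), we get
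$$\ell^T(x_s-q)\ge\tfrac14\quad\text{for every }s.\tag{7}$$
If some $\lambda_s$ were zero, replacing $x_s$ by any point of $\mathsf E$ would give another minimizer with the same $\ell$. Then (7) would hold for every point of $\mathsf E$, which is impossible because $q\in\operatorname{conv}\mathsf E$. Hence, all the coefficients are positive, and
$$(\nabla_{x_s}F)^T(q-x_s)\le\lambda_s\Big(-\frac14+\eta L+\frac{2M}\rho\Big)<0.\tag{8}$$

*Step 3: Variation of the rules.* Keep $\lambda$ fixed. For $x'\in(\mathbb R^D)^r$, let $\varphi(x')$ be the value of the expression (5) at $x'$ and
$$t':=t+\frac{(Cu)^TC(\bar x'-\bar x)}{\|Cu\|^2}.$$
Since $t'<\tau$ for $x'$ near $x$, the restriction of $\varphi$ to $\mathsf E^r$ has a local minimum at $x$. Since $\partial F/\partial t=0$, the gradients of $\varphi$ satisfy (8). The Hessian of $\varphi$ is the quadratic form
$$(\xi_1,\dots,\xi_r)\mapsto2\rho\Big\|\Pi C\sum_s\lambda_s\xi_s\Big\|^2-\frac2\rho\sum_s\lambda_s\|\xi_s\|^2,$$
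where $\Pi$ projects $\mathbb R^k$ onto the orthogonal complement of $Cu$. This form is negative definite on a subspace of codimension at most $k-1$, so it has at most $k-1$ nonnegative eigenvalues. The lemma gives at least $r(M-1)\ge k$. This contradiction proves that $t=\tau$.

*Step 4: Passage to the limit.* The choice $(t,\lambda,x)=(0,\lambda^0,x^0)$ gives $F\le\eta\alpha$. Hence, the minimizer satisfies
$$\rho\|C(\bar x-p^0-\tau u)\|^2+\eta R\le2\eta\alpha+M/\rho.$$
Let $\rho\to\infty$ and take a limit point $(\lambda,x)$ of the minimizers. The corresponding $\sigma\in\mathsf M_r$ satisfies the equality in (4) and $R\le2\alpha$. By (3) and Property 3, $W(\sigma,\sigma^0)\le2\alpha+\sqrt{r\alpha}\le\epsilon$. ∎

The right-hand side of the equality in (4) is the performance obtained by employing an additional, arbitrary rule with probability $\tau$. The theorem shows that the existing $r$ rules can absorb it. Since the equality is exact, constraints and nonsmooth objectives need no separate treatment.

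***Corollary:*** *Let $r\ge k/(M-1)$.*

*(a) If (1) is convex, every local solution in $\mathsf M_r$ solves (1). Moreover, let $\sigma_0\in\mathsf M_r$ be feasible, and let $\sigma_{n+1}$ be a best feasible element of $\mathsf M_r$ within distance $\epsilon$ of $\sigma_n$. With $g^*$ denoting the optimal value of (1),*
$$g_0(Cp(\sigma_n))-g^*\le(1-\tau_0)^n\big(g_0(Cp(\sigma_0))-g^*\big).$$

*(b) For arbitrary functions $g_i$ and $h_j$, the error vector $p$ of a local solution is optimal among the feasible points of $(1-\tau)p+\tau\mathsf P$ for some $\tau>0$. In particular, if $p$ is interior to $\mathsf P$, it is a local optimum of (1) over $\mathsf P$.*

**Proof:** For (a), apply (4) with $\tau=\tau_0$ and an optimal $q$. By convexity, the resulting $\sigma$ is feasible, and its gap to $g^*$ is at most $1-\tau_0$ times that of $\sigma^0$. Both claims follow. For (b), choose $\epsilon$ smaller than the radius of local optimality and let $q$ range over $\mathsf P$. ∎

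Together with Case 2, part (a) shows that $\lceil k/(M-1)\rceil$ is exactly the number of rules that excludes spurious local solutions for all models and convex criteria. It equals $1$ for $k=1$, $2$ for $k=M$, and $M$ for the general criterion of [1]. Part (b) covers nonconvex criteria, such as the prospect-theoretic one considered in [1].

The assumption cannot be omitted, whatever the value of $r$. If $\Gamma$ is finite, only the coefficients can change near a randomization among $r$ distinct deterministic rules. If $M\ge3$ and none of these rules ever selects $\mathcal H_2$, the randomization is a spurious local solution for maximizing the probability of detecting $\mathcal H_2$.

## IV. Examples

### A. A least-squares criterion that traps $r$ rules

Here we prove Case 2. Let $N:=M-1$. Since $rN<k\le MN$, we have $r\le N$. Let $\Gamma$ be the union of the disjoint cubes
$$Q_s:=4e_s+[-1,1]^N,\qquad s=1,\dots,r,$$
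where $e_s$ is the $s$th unit vector. Let $\mu$ be Lebesgue measure, scaled so that $\mu(Q_s)=1$. Take $f_0\propto1$ and $f_j\propto2+y_j$ on $\Gamma$ for $1\le j\le N$. The linear combinations of these densities are the affine functions of $y$, so the assumption holds.

Put $U_0:=0$ and $U_i:=4-y_i$ for $1\le i\le N$. On $Q_s$,
$$|U_s|\le1\quad\text{and}\quad U_i\ge3\ \text{ for }i\notin\{0,s\}.\tag{9}$$
The criterion will depend on the following $rN+1\le k$ affine functions of $p(\delta)$, where $1\le s\le r$, $1\le j\le N$, and $j\ne s$:
$$J:=\int\sum_i\delta_iU_i\,d\mu,\qquad b_{ss}:=\int\delta_s(1+2U_s)\,d\mu-1,\qquad b_{sj}:=\int\delta_sy_j\,d\mu.$$
We write $b_s:=(b_{s1},\dots,b_{sN})$ and $b:=(b_1,\dots,b_r)$. A rule that selects $\mathcal H_s$ exactly on $Q_s$ has $b_s=0$.

Let $\delta^s$ be the Bayes rule with $V_0=2U_s$ and $V_i=U_i$ for $i\ge1$. By (9), it selects $\mathcal H_i$ on $Q_i$ for $i\ne s$. On $Q_s$, it selects $\mathcal H_0$ if $y_s>4$ and $\mathcal H_s$ if $y_s<4$. Let $\sigma^0$ employ $\delta^1,\dots,\delta^r$ with equal probabilities. Then $J=1/4$ and $b=0$ at $\sigma^0$.

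Replacing $V_0=2U_s$ by $V_0=U_s/2$ interchanges the two decisions on $Q_s$ and changes nothing else. The equiprobable randomization $\sigma^1$ among these $r$ modified rules has $J=-1/4$ and $b=b^1$, where $b^1_{ss}=-1/r$ and the other entries are zero. Thus, $\|b^1\|^2=1/r$.

We claim that every $\sigma\in\mathsf M_r$ close enough to $\sigma^0$ satisfies
$$J\ge\tfrac14-144r\|b\|^2.\tag{10}$$

*Step 1: Rules near $\delta^s$.* For a Bayes rule $\delta$, let $w$ be the first difference $V_s^l-V_0^l$ that is not identically zero. This is an affine function. Almost everywhere, $\delta$ selects $\mathcal H_0$ only where $w>0$ and $\mathcal H_s$ only where $w<0$.

As $\delta\to\delta^s$, any limit of the normalized functions $w$ is nonnegative on $Q_s\cap\{y_s>4\}$ and nonpositive on $Q_s\cap\{y_s<4\}$. It is therefore a positive multiple of $y_s-4$. Consequently, for $\delta$ near $\delta^s$, we can scale $w$ so that
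$$w=y_s-4-\beta(y),\qquad\beta(y):=\theta_s+\sum_{j\ne s}\theta_jy_j,$$
where $\theta\to0$ as $\delta\to\delta^s$. We may assume that $|\beta|<1$ on $\Gamma$ and $\|\theta\|\le1/6$. In particular, $\delta$ never selects $\mathcal H_0$ outside $Q_s$.

Define a comparison rule $\hat\delta$ as follows. On $Q_s$, it selects $\mathcal H_0$ where $w>0$ and $\mathcal H_s$ elsewhere. On $Q_i$ with $i\ne s$, it selects $\mathcal H_i$. Let $\gamma$ be the $\mu$-measure of the set where $\delta\ne\hat\delta$, so that $\gamma\to0$ as $\delta\to\delta^s$.

By (9), on this set $\delta$ selects an index with $U_i\ge3$, whereas $\hat\delta$ selects one with $U_i\le1$. Marking the statistics of $\hat\delta$ with hats, we obtain
$$J\ge\hat J+2\gamma,\qquad\|\hat b-b\|\le K\gamma,\tag{11}$$
where $K$ depends only on $M$.

*Step 2: The comparison rule.* Let $\omega:=\int_{Q_s}\beta^2d\mu\le\|\theta\|^2$. Integrating first over $y_s$ gives
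$$\hat J=\frac{1-\omega}4,\qquad\hat b_{ss}=\frac{\theta_s-\omega}2,\qquad\hat b_{sj}=\frac{\theta_j}6\quad(j\ne s),$$
and $\hat b_i=0$ for $i\ne s$. Hence, $\|\hat b_s\|\ge\|\theta\|/6-\|\theta\|^2/2\ge\|\theta\|/12$, and
$$\hat J\ge\tfrac14-36\|\hat b_s\|^2.\tag{12}$$

*Step 3: Randomizations near $\sigma^0$.* Such a randomization employs one rule near each $\delta^s$, with probability $\lambda_s\ge1/(2r)$. Replace each rule by its comparison rule, and let $\gamma$, $\hat J$, and $\hat b$ now denote the averages with weights $\lambda_s$. Then (11) remains valid.

Only the $s$th rule contributes to $\hat b_s$, so (12) yields
$$\hat J\ge\tfrac14-36\sum_s\frac{\|\hat b_s\|^2}{\lambda_s}\ge\tfrac14-72r\|\hat b\|^2.$$
Combining this with (11), we get
$$J\ge\tfrac14+2\gamma-144rK^2\gamma^2-144r\|b\|^2.$$
This implies (10) for small $\gamma$.

*Step 4: The criterion.* Let $\Delta:=J-1/4$ and $\tilde b:=b+2\Delta b^1$. Take the objective
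$$g_0:=\big(\Delta+\tfrac12\big)^2+576r\|\tilde b\|^2.$$
It vanishes at $\sigma^1$, which is therefore a solution, and it equals $1/4$ at $\sigma^0$.

Since $\|b\|^2\le2\|\tilde b\|^2+8\Delta^2/r$, inequality (10) gives $\Delta\ge-288r\|\tilde b\|^2-1152\Delta^2$. For $|\Delta|\le1/2304$, it follows that $\Delta\ge-576r\|\tilde b\|^2$. Thus, $g_0\ge1/4$ near $\sigma^0$, and $\sigma^0$ is a spurious local solution. ∎

The rules in $\sigma^0$ are specified by tie-free vectors, on which the decisions depend continuously. Hence, $\sigma^0$ also traps a search carried out directly over weight vectors and coefficients.

### B. Two rules can be trapped in every model

The preceding densities were chosen for the purpose. For two rules, no special choice is needed.

***Proposition:*** *Let $M\ge4$, and let the densities be any that satisfy the assumption. There is a problem (1) with $C=I$, a linear objective, and linear equality constraints for which $\mathsf M_2$ contains both a solution and a spurious local solution.*

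**Proof:** Choose $w\in\mathbb R^M$ such that both sets $\Gamma_\pm:=\{\pm w^Tf>0\}$ have positive probability, for example with $w^Tf=f_0-f_1$. Consider the rules that select only $\mathcal H_0$ or $\mathcal H_1$ on $\Gamma_+$, and only $\mathcal H_2$ or $\mathcal H_3$ on $\Gamma_-$. These are the minimizers of (2) for $V_0=V_1=-w^Tf$, $V_2=V_3=0$, and $V_i=\sum_jf_j$ for $i\ge4$. Their error vectors therefore form a face $\mathsf F$ of $\mathsf P$.

The affine coordinates
$$a:=\int(\delta_0-\delta_1)f\,d\mu,\qquad c:=\int(\delta_2-\delta_3)f\,d\mu$$
identify $\mathsf F$ with $Z_+\times Z_-$, where $Z_\pm:=\{\int_{\Gamma_\pm}\phi f\,d\mu:|\phi|\le1\}$. These sets are compact, symmetric, and convex. As in the proof of Property 2, they have nonempty interiors, so they are the unit balls of two norms $\|\cdot\|_\pm$. The Bayes rules in $\mathsf F$ are the pairs of extreme points, and they satisfy $\|a\|_+=\|c\|_-=1$.

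Fix such a pair $(a^0,c^0)$. The problem is to maximize $t$ subject to $p$ lying on the line $\{(ta^0,0):t\in\mathbb R\}$. The optimal value is $1$, attained by the equiprobable randomization between $(a^0,c^0)$ and $(a^0,-c^0)$. The equiprobable randomization $\sigma^0$ between $(a^0,c^0)$ and $(-a^0,-c^0)$ is feasible with $t=0$.

Let $\sigma\in\mathsf M_2$ be feasible and close to $\sigma^0$. Since $\mathsf F$ is a face, both of its rules lie in $\mathsf F$. Write them as $(a^1,c^1)$ and $(-a^2,-c^2)$, with probabilities $\lambda$ and $1-\lambda$, where $a^2$ is close to $a^0$.

Feasibility gives $\lambda c^1=(1-\lambda)c^2$. Hence, $\lambda=1/2$ and $a^1=a^2+2ta^0$. If $t>0$, the convex function $z\mapsto\|a^2+za^0\|_+$ equals $1$ at $z=0$ and at $z=2t$, so it is at least $1$ at $z=-1$. This contradicts the closeness of $a^2$ to $a^0$. Thus, $t\le0$, and $\sigma^0$ is a spurious local solution. ∎

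## V. Concluding Remarks

Local search over randomizations of Bayes rules is reliable for all convex criteria involving $k$ linear combinations of error probabilities exactly when it carries at least $k/(M-1)$ rules. For the general criterion of [1], this number is $M$. The proof of Case 1 uses the detection problem only through Properties 1 and 2. It therefore applies to any finite-dimensional compact convex set whose extreme points form a closed set, with $M$ replaced by the smallest positive dimension of a face.

Two questions remain open. First, $\tau_0$ is obtained by compactness, so the geometric convergence above does not give a bound on running time. Second, the threshold is a worst case over models. For Gaussian hypotheses with $M\ge4$ and a general convex criterion, we have shown that two rules can fail and $M$ rules cannot, but the intermediate values are not settled.

## Appendix: Proof of Lemma

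Call a pair $(\ell,X)$, with $X$ symmetric, a *jet* at $x\in\mathsf E$ if
$$\ell^T(z-x)+\tfrac12(z-x)^TX(z-x)\ge-o(\|z-x\|^2)\quad\text{as }z\to x\text{ in }\mathsf E.\tag{13}$$

*Step 1: One rule.* We show that if $(\ell,X)$ is a jet at $x$ and $\ell^T(q-x)<0$ for some $q\in\mathsf P$, then $X$ has at least $M-1$ nonnegative eigenvalues.

Suppose that it has at most $M-2$. Let $T$ be the intersection of $\ell^\perp$ with the span of the eigenvectors having negative eigenvalues. Then $T$ has codimension at most $M-1$, and $\xi^TX\xi\le-c\|\xi\|^2$ on $T$ for some $c>0$.

Put $u:=q-x$. For $\alpha\in(0,1)$, take the function $m$ that Property 3 assigns to $x$, and choose $t\in(0,\alpha)$ with $m(x+tu)<\alpha$. The compact convex set $\mathsf P\cap(x+tu+T)$ contains $x+tu$. Let $z$ be an extreme point of this set at which $m$ is minimal. By Property 2, $z\in\mathsf E$. Therefore, $d(z,x)\le m(z)<\alpha$, and $z\to x$ as $\alpha\to0$.

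Write $z-x=tu+\xi$ with $\xi\in T$. Since $\ell^T(z-x)=t\,\ell^Tu<0$, we have $z\ne x$. For small $\alpha$, the left-hand side of (13) is at most
$$t\,\ell^Tu+c_1t^2-\frac c4\|\xi\|^2\le-c_2\big(t+\|\xi\|^2\big)\le-c_3\|z-x\|^2,$$
where $c_1,c_2,c_3>0$ do not depend on $\alpha$. This contradicts (13).

*Step 2: Several rules.* We use the theorem on sums [13, Theorem 3.2], which holds for upper semicontinuous functions on arbitrary locally compact subsets of Euclidean spaces. Applied to the zero function on each of $r$ copies of $\mathsf E$, it states the following.

*Let $\varphi$ be twice continuously differentiable, with a local minimum relative to $\mathsf E^r$ at $(x_1,\dots,x_r)$ and with Hessian $H$ there. For every $\kappa>0$, there are symmetric matrices $X_1,\dots,X_r$ such that*
$$\operatorname{diag}(X_1,\dots,X_r)\preceq H+\kappa H^2,\tag{14}$$
*and each triple $(x_s,\nabla_{x_s}\varphi,X_s)$ is a limit of triples $(x,\ell,X)$ in which $(\ell,X)$ is a jet at $x\in\mathsf E$.*

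By the hypothesis of the lemma, the approximating triples eventually satisfy $\ell^T(q-x)<0$. Step 1 and the continuity of eigenvalues show that each $X_s$ has at least $M-1$ nonnegative eigenvalues. By (14), $H+\kappa H^2$ has at least $r(M-1)$ nonnegative eigenvalues. If $\kappa\|H\|<1$, its eigenvalues have the same signs as those of $H$. ∎
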